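\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}

\title{A short proof of convergence and error control\\
for extended Galerkin neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorem of Ainsworth and Dong for
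extended Galerkin neural networks (xGNN). The normalized error lies on a
finite-dimensional sphere that does not change when the singular part of the
error is varied, and the theorem follows from Dini's theorem on that sphere.
The argument (1) constructs no comparison function, (2) covers prescribed and
learned singular exponents at once, and (3) shows directly that the widths and
parameter bounds can be chosen uniformly in the singular error. Geometric
convergence and a slightly sharper \emph{a posteriori} estimate follow.
\end{abstract}

\section{Introduction}

Neural networks are now widely used to approximate solutions of partial
differential equations, although few of the resulting methods come with both a
convergence theory and an error estimator. The Galerkin neural networks of
Ainsworth and Dong \cite{gnn1} have both. Each step trains a network to
maximize the weak residual and adds it to a Galerkin basis, and the maximal
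residual estimates the error.

In \cite{xgnn} the same authors treat any well-posed linear problem
\begin{equation}\label{eq:bvp}
  \mathcal{L}[u]=f \quad\text{in }\Omega,\qquad
  \mathcal{B}[u]=g \quad\text{on }\partial\Omega
\end{equation}
by least squares, and supplement the networks with knowledge-based functions
such as $r^{\mu}\sin(\mu\theta)$. Their main result states that the new basis
function is within $\varepsilon$ of the normalized error, for a network whose
size depends only on $\varepsilon$ and on the smooth part of the error. This is
\cite[Proposition 2.5]{xgnn} when the exponents $\mu$ are prescribed and
\cite[Proposition 2.8]{xgnn} when they are learned. Convergence and error
control are deduced in \cite[Corollary 2.6]{xgnn}. The proofs follow
\cite[Proposition 2.5]{gnn1}: they build a comparison function from
approximations of the two parts of the error, estimate the cost of normalizing
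it, fit the parameter bounds to it, and compare it with the maximizer.

Our first aim is to dispense with that construction. We bound the error in the
basis function by a distance to a cone and let the cone grow. One application
of Dini's theorem then replaces the proofs of both propositions.

Our second aim is to obtain the stated dependence on the smooth part alone. The
network chosen in \cite{xgnn} approximates the smooth error divided by the norm
of the \emph{total} error, so it still depends on the singular error through
the denominator. Removing that dependence would take a further argument. In the
proof below it never arises.

The tools are classical. That maximizing the residual means minimizing a
distance is used in \cite{gnn1,xgnn}, and the form we use, with distances to
lines, is the basic identity of matching pursuit \cite{mallat}. The closest
recent work known to us is that of Nguyen Gia Hien
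\cite[Proposition 8]{hien}, which expresses the accuracy of a Galerkin neural
network step through the correlation $\varrho$ between the error and the new
basis function. There, a lower bound on $\varrho$ is assumed or checked after
training. The contribution here is the compactness argument that supplies such
a bound for the maximizer, uniformly in the singular error.

Section \ref{sec:xgnn} describes the method and contains the whole proof. Like
\cite{xgnn}, it takes the density of networks as its only input. For
completeness, Appendix \ref{app:density} proves that property and Section
\ref{sec:applications} checks it for the weighted spaces used on polygons.
Section \ref{sec:conclusions} summarizes the results.

\section{Extended Galerkin neural networks}\label{sec:xgnn}

\subsection{The least squares formulation}

Let $\X,\mathcal{V},\mathcal{W}$ be real Hilbert spaces, and let
$\mathcal{L}:\X\to\mathcal{V}$ and $\mathcal{B}:\X\to\mathcal{W}$ be linear with
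norms at most $c_1$ and $c_2$. Assume that for all data, \eqref{eq:bvp} has a
unique solution $u$, and that
$\|u\|_{\X}\leqslant c_3(\|f\|_{\mathcal{V}}+\|g\|_{\mathcal{W}})$. For
$\delta\geqslant1$ set
\[
  a(w,v)=(\mathcal{L}[w],\mathcal{L}[v])_{\mathcal{V}}
        +\delta(\mathcal{B}[w],\mathcal{B}[v])_{\mathcal{W}},\qquad
  F(v)=(f,\mathcal{L}[v])_{\mathcal{V}}+\delta(g,\mathcal{B}[v])_{\mathcal{W}},
\]
and $\en{v}=a(v,v)^{1/2}$. We begin with the standard well-posedness statement,
which is \cite[Theorem 2.1]{xgnn}.

\begin{proposition}
The form $a$ is continuous and coercive, $F$ is continuous, and $u$ is the only
element of $\X$ with $a(u,\cdot)=F$.
\end{proposition}

\begin{proof}
Every $v\in\X$ solves \eqref{eq:bvp} with data $\mathcal{L}[v],\mathcal{B}[v]$.
Hence
$(2c_3^2)^{-1}\|v\|_{\X}^2\leqslant\en{v}^2\leqslant(c_1^2+\delta c_2^2)\|v\|_{\X}^2$,
so $a$ is an equivalent inner product. By \eqref{eq:bvp}, $F$ is the inner
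product with $u$.
\end{proof}

From now on, distances, unit vectors and orthogonality refer to $a$.

\subsection{Networks and knowledge-based functions}

Fix a step $i\geqslant1$, an activation function $\sigma$ and a depth $L$. For
widths $\n\in\mathbb{N}^L$, let $V_{\n}\subset\X$ be the set of networks
\[
  x\mapsto(\sigma\circ\mathbf{T}_L\circ\dots\circ\sigma\circ\mathbf{T}_1)(x)\cdot\mathbf{c},
  \qquad \mathbf{T}_j(t)=t\,\mathbf{W}^{(j)}+\mathbf{b}^{(j)}\in\R^{n_j},
\]
and let $V_{\n}^{C}$ consist of those with
$\sum_j(\|\mathbf{W}^{(j)}\|_\infty+\|\mathbf{b}^{(j)}\|_\infty)+\|\mathbf{c}\|_\infty\leqslant C$.
Padding with zeros shows that these sets increase with $\n$. We assume the
universal approximation property
\begin{equation}\label{eq:dense}
  \textstyle\bigcup_{\n}V_{\n}\ \text{ is dense in }\X .
\end{equation}

The solution is written as $u=u_\infty+u_\Psi$, where the singular part $u_\Psi$
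belongs to
$V^\Psi=\spn\{\Psi(\cdot;\lambda_1),\dots,\Psi(\cdot;\lambda_{\mathcal{M}})\}\subset\X$.
The networks are supplemented by a set $E$ of one of two kinds.
\begin{itemize}
\item \emph{Prescribed exponents.} Here $E=E_0=V^\Psi$.
\item \emph{Learned exponents.} Given a family $\Phi(\cdot;\mu)\in\X$, let
$V_m^\Phi$ be the set of sums $\sum_{j=1}^{m}d_j\Phi(\cdot;\mu_j)$. Let $E_0$ be
the span of the $\Phi(\cdot;\mu)$ whose exponents occur in the vectors
$\mu^{(0)},\dots,\mu^{(i-1)}$ fixed before step $i$. Then $E=E_0+V_{m}^\Phi$.
\end{itemize}
The subset $E^{C}$ is obtained by imposing
$\|\mathbf{d}\|_\infty+\|\mu\|_\infty\leqslant C$ on each vector of exponents and
its vector of coefficients. It contains $0$ as soon as $C\geqslant C_0$, where
$C_0$ is the largest modulus of an exponent used in $E_0$.

The current approximation is $u_{i-1}=u_{\sigma,i-1}+u_{\Psi,i-1}$ with
$u_{\Psi,i-1}\in E_0$. Its error is
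\[
  e=e_\sigma+e_\Psi,\qquad e_\sigma=u_\infty-u_{\sigma,i-1},\qquad
  e_\Psi=u_\Psi-u_{\Psi,i-1}\in K:=V^\Psi+E_0 .
\]
In both cases $K$ has finite dimension. If $e=0$ the iteration stops. Otherwise,
put $\varphi_i=e/\en{e}$ and
$\langle r(u_{i-1}),v\rangle=F(v)-a(u_{i-1},v)=a(e,v)$, and choose
\begin{equation}\label{eq:basis}
  \varphi_i^{NN}\in\argmax_{v\in A}\,\langle r(u_{i-1}),v\rangle,\qquad
  A=\{v\in V_{\n}^{C_1}+E^{C_2}:\en{v}=1\}.
\end{equation}
Finally, $u_i$ is the Galerkin approximation, that is, the orthogonal projection
of $u$, in the space $S_i$ spanned by the smooth and the knowledge-based parts
of $u_0,\varphi_1^{NN},\dots,\varphi_i^{NN}$.

We consider only bounds large enough for $A$ to be nonempty, and our results
hold for every maximizer. One exists when $V_{\n}^{C_1}$ and $E^{C_2}$ are
compact. For the former see Lemma \ref{lem:density}. The latter is automatic
for prescribed exponents and, as in \cite[Remark 2.7]{xgnn}, is a condition on
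$\Phi$ for learned ones.

\subsection{Approximation, convergence and error control}

In statements about dependence, the form $a$, the activation, the depth and the
sets $E$ and $K$, with their fixed exponents, are the given data of the step
(see Example \ref{ex:K}). Put $\gamma=\dist(e_\Psi,E)$. Thus $\gamma=0$ for
prescribed exponents and $\gamma\leqslant\dist(u_\Psi,V_m^\Phi)$ for learned ones.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, and let the exponents be prescribed or learned.
\begin{itemize}
\item[\textup{(a)}] There are $\n$ and $C_1$, depending only on $\varepsilon$ and
$e_\sigma$, such that for every $C_2\geqslant C_0$,
\begin{equation}\label{eq:main}
  \en{\varphi_i-\varphi_i^{NN}}\leqslant\varepsilon .
\end{equation}
\item[\textup{(b)}] For every $\n$ there are $C_1$ and $C_2$, depending only on
$\varepsilon$, $e_\sigma$ and $\n$, such that
\[
  \en{\varphi_i-\varphi_i^{NN}}
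  \leqslant\varepsilon+\sqrt2\,\frac{\dist(e,V_{\n}+E)}{\en{e}}
  \leqslant\varepsilon+\sqrt2\,\frac{\dist(e_\sigma,V_{\n})+\gamma}{\en{e}} .
\]
\end{itemize}
Both bounds remain valid if larger widths or parameter bounds are used in
\eqref{eq:basis}.
\end{theorem}

\begin{proof}
Let $D_A(y)$ be the distance from $y$ to the cone $\R A=\{tv:t\in\R,\ v\in A\}$.
The squared distance from $\varphi_i$ to the line through a unit vector $v$ is
$1-a(\varphi_i,v)^2$. Since $A=-A$, the number
$\varrho=a(\varphi_i,\varphi_i^{NN})$ equals
$\max_{v\in A}|a(\varphi_i,v)|\in[0,1]$. Therefore
\begin{equation}\label{eq:cone}
  \en{\varphi_i-\varphi_i^{NN}}^2=2(1-\varrho)\leqslant2(1-\varrho^2)=2D_A(\varphi_i)^2 .
\end{equation}
Whatever $e_\Psi$ may be, $\varphi_i$ lies on the unit sphere $\Sigma$ of
$\R e_\sigma+K$, which is compact. Along an increasing sequence of sets $A$, the
continuous functions $D_A$ decrease to a continuous limit, namely the distance
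to the union of the cones. By Dini's theorem the convergence is uniform on
$\Sigma$. Hence $D_A$ is within $\varepsilon/\sqrt2$ of its limit on $\Sigma$
from some index onward, and this index does not depend on $e_\Psi$.

For (a), take $\n=(j,\dots,j)$, $C_1=j$ and $C_2=C_0$, with $j\to\infty$. The
union of the cones contains every network, so the limit is zero by
\eqref{eq:dense}. For (b), fix $\n$ and take $C_1=C_2=j$. The union is
$V_{\n}+E$, so the limit at $\varphi_i$ is $\dist(e,V_{\n}+E)/\en{e}$, and the
second bound is the triangle inequality. Enlarging $A$ further can only
decrease $D_A$.
\end{proof}

Part (a) contains Propositions 2.5 and 2.8 of \cite{xgnn}. Those allow $C_2$ to
depend on $\varepsilon$ and $e_\Psi$, and the second has $2\varepsilon$ in place
of $\varepsilon$ together with an approximation hypothesis on $\Phi$. Part (b)
says which widths suffice, as discussed in Remark \ref{rem:widths}.

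\begin{corollary}\label{cor:control}
If \eqref{eq:main} holds at steps $1,\dots,i$, then
\[
  \en{u-u_i}\leqslant\min\{1,\varepsilon\}^i\,\en{u-u_0}.
\]
If also $\varepsilon<\sqrt2$, then
$\eta_i=\langle r(u_{i-1}),\varphi_i^{NN}\rangle$ satisfies
\[
  \eta_i\leqslant\en{u-u_{i-1}}\leqslant\frac{\eta_i}{1-\varepsilon^2/2}.
\]
\end{corollary}

\begin{proof}
The space $S_i$ contains $u_{i-1}$ and $u_{i-1}+\en{e}\varphi_i^{NN}$, whose
distances from $u$ are $\en{e}$ and at most $\varepsilon\en{e}$. The first claim
follows by induction. For the second, $\eta_i=\varrho\en{e}$, and
$1-\varepsilon^2/2\leqslant\varrho\leqslant1$ by the first equality in
\eqref{eq:cone}.
\end{proof}

This contains \cite[Corollary 2.6]{xgnn}, where $\varepsilon<1$ and the
denominator is $1-\varepsilon$. The proof of the main result is now complete.
The remark and example below concern its interpretation.

\begin{remark}[The gain from enrichment]\label{rem:widths}
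Part (a) holds even for $C_2=C_0$, so the existence statement alone does not
measure what the knowledge-based functions save. Part (b) does, since it asks
the network to approximate nothing but $e_\sigma$. Suppose that
\begin{equation}\label{eq:widths}
  \dist(e_\sigma,V_{\n})\leqslant\tfrac{\varepsilon}{2}\en{e}
  \qquad\text{and}\qquad \gamma\leqslant\tfrac{\varepsilon}{2}\en{e}.
\end{equation}
These are the conditions used in the proofs in \cite{xgnn}. Applying (b) with
$\varepsilon/4$ bounds $\en{\varphi_i-\varphi_i^{NN}}$ by
$(1/4+1/\sqrt2)\varepsilon<\varepsilon$ for prescribed exponents and by
$(1/4+\sqrt2)\varepsilon<2\varepsilon$ for learned ones. So every width that
those proofs certify is certified here as well. For these widths $C_2$ may
depend on $e_\sigma$, as it does in those proofs.

The condition on $\n$ can be stated without reference to $e_\Psi$ or to the
exponents already learned. Let $Z=V^\Psi$ in the prescribed case. In the learned
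case let $Z$ be the closed span of all the $\Phi(\cdot;\mu)$, and assume
$u_\Psi\in Z$ as in \cite{xgnn}, so that $\gamma\to0$ as $m\to\infty$. Then
$\en{e}\geqslant\dist(e_\sigma,Z)$, and the first condition in \eqref{eq:widths}
holds as soon as
\[
  \dist(e_\sigma,V_{\n})\leqslant\tfrac{\varepsilon}{2}\dist(e_\sigma,Z).
\]
By \eqref{eq:dense}, such widths exist unless $e_\sigma\in Z$. In that event
$e\in Z$, so $\dist(e,E)$ is zero or tends to zero as $m\to\infty$, and by (b)
any width will do.
\end{remark}

\begin{example}\label{ex:K}
In this generality the convention that $K$ is given cannot be dropped: no choice
of $\n$ and $C_1$ works for all $K$. Let $\X$ be infinite-dimensional, and fix a
unit vector $s$ and a compact set $V_{\n}^{C_1}$, with norms bounded by $R$.
Given $t>0$, choose a unit vector $\psi$ orthogonal to $s$ and to a finite
$t$-net of $V_{\n}^{C_1}$. Take
\[
  u_{\sigma,0}=u_{\Psi,0}=0,\qquad u_\infty=s,\qquad u_\Psi=t\psi-s,\qquad
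  E=K=\R u_\Psi .
\]
Then $e_\sigma=s$ and $\varphi_1=\psi$. If $v=w+c\,u_\Psi$ is a unit vector with
$w\in V_{\n}^{C_1}$, then $|c|\leqslant\en{c\,u_\Psi}\leqslant1+R$, and so
$a(\psi,v)\leqslant t+(1+R)t$. Thus
$\en{\varphi_1-\varphi_1^{NN}}^2\geqslant2-2(2+R)t$ for every $C_2$, and the
right-hand side tends to $2$ as $t\to0$.
\end{example}

\section{Applications}\label{sec:applications}

Let $\Omega$ be a Lipschitz polygon, let $r_j$ be the distance to its $j$th
vertex, and let $\beta_j\geqslant0$. For $s=1,2$, the space $H^s_\beta(\Omega)$
has the norm
\[
  \|v\|_{H^s_\beta(\Omega)}^2=\|v\|_{H^{s-1}(\Omega)}^2
  +\sum_{|\alpha|=s}\Bigl\|\prod_j r_j^{\beta_j}D^\alpha v\Bigr\|_{L^2(\Omega)}^2 .
\]
In \cite[Section 3]{xgnn} the Poisson equation is posed in
$\X=H^2_\beta(\Omega)$, and Stokes flow in
$\X=H^2_\beta(\Omega)^2\times H^1_\beta(\Omega)/\R$ with networks taken
componentwise. We check \eqref{eq:dense} for these spaces.

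Smooth functions are dense in $H^s(\Omega)$, which embeds continuously in
$H^s_\beta(\Omega)$. By Lemma \ref{lem:density}, it therefore suffices to show
that $H^s(\Omega)$ is dense in $H^s_\beta(\Omega)$. A partition of unity reduces
this to a function $v$ on a sector, supported near its vertex $0$, with weight
$|x|^{\beta_j}$. Let $\nu$ be the inward unit bisector and put
$v_t(x)=v(x+t\nu)$ for small $t>0$. On the sector
$|x+t\nu|\geqslant c(|x|+t)$ for some $c>0$, so $v_t\in H^s$. For $|\alpha|=s$
and $h=|x|^{\beta_j}D^\alpha v$,
\[
  |x|^{\beta_j}D^\alpha v_t(x)=\Bigl(\frac{|x|}{|x+t\nu|}\Bigr)^{\beta_j}h(x+t\nu).
\]
As $t\to0$ this tends to $h$ in $L^2$, by continuity of translation and
dominated convergence. The lower derivatives converge by continuity of
translation.

Consequently, Theorem \ref{thm:main} and Corollary \ref{cor:control} apply to
both problems at every depth, for every non-polynomial $\sigma\in C^2(\R)$ and
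every $\beta$ for which the problem is well-posed. For such $\beta$, see
\cite{kondratev,guoschwab}.

\section{Conclusions}\label{sec:conclusions}

The approximation theorem for extended Galerkin neural networks follows from
\eqref{eq:cone} and Dini's theorem. This route has three features:
\begin{itemize}
\item No comparison function is built or normalized, and no parameters are
tracked.
\item Prescribed and learned exponents are handled by the same argument, which
is uniform in the singular error from the outset.
\item Nothing quantitative is lost: the widths of \cite{xgnn} still suffice, and
the estimator has relative error at most $\varepsilon^2/2$.
\end{itemize}
As in \cite{xgnn}, the results concern exact maximizers and do not assert that a
particular training algorithm finds one.

\appendix
\section{Density of networks of fixed depth}\label{app:density}

The following fact is known in substance and is included so that
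\eqref{eq:dense} need not be quoted. The single-layer argument is that of
\cite{leshno,pinkus} in dual form. Adding layers that approximate the identity
is a standard device, used for instance in \cite{kidger}, and the compactness
statement follows \cite{petersen}.

\begin{lemma}\label{lem:density}
Let $Q\supset\Omega$ be a closed ball and let $k\geqslant1$. Suppose that
restriction maps $C^k(Q)$ continuously into $\X$ with dense range, and that
$\sigma\in C^k(\R)$ is not a polynomial. Then, at every depth, \eqref{eq:dense}
holds and each $V_{\n}^{C}$ is compact.
\end{lemma}

\begin{proof}
A network depends continuously on its parameters as an element of $C^k(Q)$,
which gives compactness.

For $L=1$ the networks of all widths form a linear space. Let $z\in\X$ be
orthogonal to it, and let $\alpha$ be a multi-index of order $p$. The $p$th
distributional derivative of $\sigma$ is not zero, so for some
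$\chi\in C_c^\infty(\R)$ the smooth function $G(t)=\int\sigma(t+b)\chi(b)\,db$ has
$G^{(p)}(0)\neq0$. Integrate the identity $a(z,\sigma(w\cdot x+b))=0$ against
$\chi(b)$ and apply $\partial_w^\alpha$ at $w=0$. Both operations converge in
$C^k(Q)$, and they give $G^{(p)}(0)\,a(z,x^\alpha)=0$. Polynomials are dense in
$C^k(Q)$, hence in $\X$, so $z=0$.

To pass from depth $L$ to depth $L+1$, choose $b$ with $\sigma'(b)\neq0$ and put
\[
  \sigma_h(t)=\frac{\sigma(b+ht)-\sigma(b)}{h\,\sigma'(b)} .
\]
As $h\to0$, $\sigma_h$ tends to the identity in $C^k$ on bounded intervals. If
$v$ is a network of depth $L$, then $\sigma_h\circ v$ is a network of depth $L+1$
with two neurons in its last layer, and $\sigma_h\circ v\to v$ in $C^k(Q)$.
\end{proof}

\end{document}
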